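# Linearization of generalized vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the multivalued equilibrium problems covered by the recession method of Ansari and Flores-Bazán can be distinguished from single-valued ones by their solutions. Let the feasible set have interior points in a separable reflexive space, and let the values be convex. If the ordered space has dimension at most four, then on a dense $G_\delta$ set the problem coincides with a single-valued vector variational inequality for the same ordering cone. Its operator determines the whole solution set and the cone used in the recession method. In every dimension from five on this fails for suitable polyhedral cones, and the dimension that a single-valued substitute would need is unbounded.

*Keywords:* Generalized vector equilibrium problems; Vector variational inequalities; Recession cones; Convex processes

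## 1. Introduction and formulations

Vector equilibrium problems contain vector optimization problems and vector variational inequalities, and much of their existence theory has been extended to multivalued data. We consider the following form of the extension.

Let $X$ be a real separable reflexive Banach space and $K\subseteq X$ a closed convex set with $\operatorname{int}K\ne\emptyset$. Let $Y$ be a space of finite dimension $m$, ordered by a cone $C$. All ordering cones are closed, convex and pointed, with nonempty interior. Given $F:K\times K\to2^Y\setminus\{\emptyset\}$ and a closed convex set $D\subseteq K$, the *generalized vector equilibrium problem* (for short, GVEP) is:

$$\text{find }\bar x\in D\text{ such that }F(\bar x,y)\cap(-\operatorname{int}C)=\emptyset,\quad\forall y\in D.\tag{1.1}$$

Its solution set is denoted by $E_p(D)$. Given a finite-dimensional ordered space $(Y',C')$ and continuous linear maps $T(x):X\to Y'$, the *vector variational inequality problem* is:

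$$\text{find }\bar x\in D\text{ such that }T(\bar x)(y-\bar x)\notin-\operatorname{int}C',\quad\forall y\in D.\tag{1.2}$$

Ansari and Flores-Bazán [1] extended the single-valued recession method of [2] to (1.1), under hypothesis (H1) recalled below. Their main tool is the cone

$$R_1=\{v\in K^\infty: F(y,y+sv)\not\subseteq\operatorname{int}C,\ \forall y\in K,\ \forall s>0\},$$

where $K^\infty$ is the recession cone of $K$. For later results of this type see, for example, [11,13]. It seems not to have been asked whether the multivalued hypothesis admits any problems whose solutions behave differently from those of single-valued problems.

We call $T$ a *linearization* of $F$ in $(Y',C')$ if it is defined on a dense $G_\delta$ set $\Omega\subseteq\operatorname{int}K$ and, for every closed convex $D\subseteq K$, problems (1.1) and (1.2) have the same solutions in $\Omega$. Under (H1) we prove the following.

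- A linearization determines $R_1$, and all of $E_p(D)$ whenever $\operatorname{int}D\neq\emptyset$ (Theorem 3.2).
- $F$ has a linearization in $(Y,C)$ itself if $m\le3$, if $C$ is simplicial, if $F$ is single-valued, or if $m=4$ and $F$ has convex values (Theorems 3.1 and 4.1).
- For every $m\ge5$ and every $\nu$, some problem with compact convex values and a polyhedral cone has no linearization in any ordered space of dimension at most $\nu$ (Theorem 5.1).

Thus four is the exact threshold for convex-valued problems.

The closest earlier results are of two kinds. Monotone operators are single-valued on a dense set (Zarantonello [12]), and Hadjisavvas [4] studied the corresponding question for scalar pseudomonotone operators, up to positive multiples. On the other hand, single-valued convex operators with finite-dimensional range have subgradients (Zowe [14]), while the general linear selection theorems for multivalued maps require a lattice order in the range (Ioffe [7]) or a simplex-like domain [8,10]. The simplicial and single-valued cases below use this classical subgradient idea. In the other cases $C$ is arbitrary, and pseudomonotonicity takes the place of the lattice property.

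Section 2 contains definitions and reduces the question to one about convex processes. Sections 3 and 4 deal with the existence of linearizations, and Section 5 with their nonexistence.

## 2. Preliminaries

We write $z\le z'$ for $z'-z\in C$, fix $e\in\operatorname{int}C$, and denote by $C^*$ the dual cone. Throughout Sections 2–4, $F$ satisfies the following hypothesis from [1].

**Hypothesis (H1).** For all $x,y\in K$:

- $(f_0)$ $F(x,x)=\{0\}$;
- $(f_1)$ $F(x,y)\cap(-\operatorname{int}C)=\emptyset$ implies $F(y,x)\cap\operatorname{int}C=\emptyset$;
- $(f_2)$ $F(x,\cdot)$ is $C$-convex: $\alpha F(x,y)+(1-\alpha)F(x,y')\subseteq F(x,\alpha y+(1-\alpha)y')+C$ for $y'\in K$, $\alpha\in[0,1]$;
- $(f_3)$ $\{\xi\in[x,y]:F(\xi,y)\cap(-\operatorname{int}C)=\emptyset\}$ is closed;
- $(f_4)$ if $z\in F(x,y)$ and $y_n\rightharpoonup y$ in $K$, there are $z_n\in F(x,y_n)$ with $z_n\to z$.

**Definition 2.1.** A *process* on a normed space $V$ is a closed-valued map $H:V\to2^Y$ whose graph is a convex cone, such that $H(0)=C$ and $L\|v\|e\in H(v)$ for some constant $L$ and all $v$. Let $M(v)$ be the set of minimal elements of $H(v)$, and put

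$$P=\{v:H(-v)\cap(-\operatorname{int}C)\ne\emptyset\},\qquad\sigma(\lambda,v)=\inf_{z\in H(v)}\lambda(z)\quad(\lambda\in C^*).$$

The process is *tight* if $M(v)\cap\operatorname{int}C=\emptyset$ for all $v\notin P$. It is *strongly tight* if the same holds for $\operatorname{co}M(v)$. We call $P$ a *section* if $P=A^{-1}(\operatorname{int}C)$ for some continuous linear $A:V\to Y$.

**Lemma 2.1.** *For every process the following holds:*

(a) *$H$ is Lipschitz in the Hausdorff metric, $H(v)=M(v)+C$, and $M$ is lower semicontinuous;*

(b) *$P$ is an open convex cone, $0\notin P$, $H(v)\subseteq\operatorname{int}C$ for $v\in P$, and $H(w+v)\subseteq H(w)$ for $v\in\overline P$;*

(c) *$\sigma$ is finite, superlinear and upper semicontinuous in $\lambda$; in $v$ it is sublinear, nondecreasing with respect to $\overline P$, and Lipschitz, uniformly for bounded $\lambda$;*

(d) *for $v\in P$ there is $c>0$ with $\sigma(\lambda,v)\ge c\|\lambda\|$; for $\lambda\ne0$, the zeros of $\sigma(\lambda,\cdot)$ in $\overline P$ form a convex subset of $\partial P$.*

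**Proof.** We have $H(v)+L\|w-v\|e\subseteq H(w)$. In particular $H(v)$ is bounded below. Order intervals are compact, so $H(v)=M(v)+C$. If $z\in M(v)$ and $v_n\to v$, choose $z_n\in M(v_n)$ below $z+L\|v_n-v\|e$. This sequence is bounded, and its cluster points lie in $H(v)$ and below $z$. Hence $z_n\to z$.

Since $H(v)+H(-v)\subseteq C$, for $v\in P$ the set $H(v)$ has a lower bound in $\operatorname{int}C$. For $v\in\overline P$ we have $0\in H(-v)$, whence $H(w+v)\subseteq H(w)$. The remaining assertions follow directly. □

For $x\in\operatorname{int}K$ we use the directional derivative (compare [5])

$$H_x(v)=\operatorname{cl}\bigcup_{s>0,\ x+sv\in K}\bigl(s^{-1}F(x,x+sv)+C\bigr).$$

By $(f_0)$ and $(f_2)$ the sets in the union increase as $s\downarrow0$, and the graph of $H_x$ is a convex cone. By $(f_4)$, $F(x,x+h)$ meets $e-C$ for small $h$. Thus $H_x$ is a process. Its cone $P(x)$ consists of those $v$ for which $F(x,x-sv)$ meets $-\operatorname{int}C$ for some, and then for all smaller, $s>0$. Consequently, for $x\in D\cap\operatorname{int}K$,

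$$x\in E_p(D)\iff x-y\notin P(x),\quad\forall y\in D.\tag{2.1}$$

Testing on segments shows that $T$ is a linearization exactly when $P(x)=T(x)^{-1}(\operatorname{int}C')$ on $\Omega$. Also, by Lemma 2.1(b) and $(f_1)$, for $s>0$ and $x+sv\in K$,

$$v\in P(x)\ \Rightarrow\ F(x,x+sv)\subseteq\operatorname{int}C,\tag{2.2}$$

$$F(x,x+sv)\cap\operatorname{int}C\ne\emptyset,\ \ x+sv\in\operatorname{int}K\ \Rightarrow\ v\in P(x+sv).\tag{2.3}$$

**Proposition 2.1.** *The graph of $P(\cdot)$ is open. For all $x$ in a dense $G_\delta$ set $\Omega\subseteq\operatorname{int}K$, the process $H_x$ is tight, and it is strongly tight if $F$ has convex values.*

**Proof.** Fix $x\in\operatorname{int}K$ and $v\in P(x)$. By $(f_3)$, $v\in P(x-sv)$ for some small $s>0$. This cone is open, so (2.2) and (2.3) give $v+h/s\in P(x+h)$ for small $h$. Hence $P(x)$ is covered by the increasing closed convex sets

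$$B_n=\{v:\operatorname{dist}(v,P(x+h))\le n\|h\|\text{ whenever }\|h\|\le1/n\}\qquad(n\text{ large}).$$

By Baire's theorem the open convex set $\bigcup\operatorname{int}B_n$ is dense in $P(x)$, and therefore contains it. If the ball $B(v,2\rho)$ lies in $B_n$, separation gives $B(v,\rho)\subseteq P(x+h)$ for small $h$. So the graph is open.

Let $(v_j)$ be dense in $X$. Obtain $\Omega$ by removing from $\operatorname{int}K$ the boundaries of the open sets $\{x:v_j\in P(x)\}$, and let $x\in\Omega$. As in Lemma 2.1(a), each minimal element of $H_x(v)$ is the limit, as $s\downarrow0$, of elements of $s^{-1}F(x,x+sv)$.

The set $Q=\{v:M(v)\cap\operatorname{int}C\ne\emptyset\}$ is open. If $v_j\in Q$, then (2.3) gives $v_j\in P(x+sv_j)$ for small $s$, and so $v_j\in P(x)$. Thus $Q\subseteq\operatorname{int}\overline{P(x)}=P(x)$. If $F$ has convex values, the same argument applies to $\operatorname{co}M(v)$. □

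## 3. Linearization results for GVEP

A process on $V$ is called *reduced* if $\dim V<\infty$, $P\neq\emptyset$ and $\overline P$ is pointed. A *normal* at $u\in\partial P$ is a nonzero element of the dual cone $P^*$ that vanishes at $u$. The point $u$ is *smooth* if its normals form one ray. Whenever $\sigma(\lambda,\cdot)$ is linear on $\overline P$, we denote this functional by $\tau(\lambda)$.

**Lemma 3.1.** *For a reduced process, let $u$ be smooth, $\lambda\ne0$ and $\sigma(\lambda,u)=0$. Then $\tau(\lambda)$ exists and is a normal at $u$.*

**Proof.** Every linear minorant of $\sigma(\lambda,\cdot)$ is nonpositive on $-\overline P$ and at $u$. So these minorants are nonnegative multiples of one normal. The largest multiple equals $\sigma(\lambda,\cdot)$ on $\overline P$, and it is nonzero by Lemma 2.1(d). □

**Proposition 3.1.** *Let $H$ be reduced and tight, and let $r=\dim V$. Then $r\le m$. If $r\le2$ or $r=m$, then $P$ is a section.*

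**Proof.** Choose an inner product that is nonnegative on $C\times C$. For $v\in\overline P$, let $\varphi(v)$ be the element of least norm in $H(v)\subseteq C$. Then $\varphi$ is continuous and positively homogeneous, and $\varphi(v)\in M(v)$. If $0\in H(v)$, then $p-v\in P$ for all $p\in P$, so $v=0$.

By tightness, $\varphi$ therefore maps rays of $\partial P$ to rays of $\partial C$. If $\varphi(v)$ and $\varphi(w)$ are proportional, then $H(v+w)$ meets $\partial C$, so $v+w\notin P$. Project radially from relative interior points of bases of the two cones. We obtain a continuous map $S^{r-2}\to S^{m-2}$ that identifies no antipodal points. By the Borsuk–Ulam theorem $r\le m$, and the map is onto if $r=m\geq 3$.

For $r\le2$, any $r$-dimensional subspace through $e$ cuts $C$ in a cone isomorphic to $\overline P$.

Now let $r=m\ge3$, let $v$ generate an exposed ray of $\overline P$, and let $z\in M(v)$. By surjectivity, $z=\varphi(w)$ for some $w\in\partial P$. Given smooth points $v_n\to v$, choose $z_n\in M(v_n)$ tending to $z$, and unit functionals $\lambda_n\in C^*$ with $\lambda_n(z_n)=0$. The normals $\tau(\lambda_n)$ are bounded away from zero, and

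$$0\le\tau(\lambda_n)(w)\le\lambda_n(z-z_n)\to0.$$

The normal cone at $v$ is generated by limits of normals at nearby smooth points [9, Theorem 25.6]. So every normal at $v$ vanishes at $w$, and $w$ is proportional to $v$. By minimality $z=\varphi(v)$. Thus $H(v)=\varphi(v)+C$.

For $\lambda$ as in Lemma 3.1, we now have $\lambda(\varphi(v))=\tau(\lambda)(v)$ on exposed rays. These $\tau(\lambda)$ generate $P^*$, and the exposed rays generate $\overline P$, as closed convex cones. Hence every linear relation among the $\varphi(v)$ also holds among the $v$. Since $r=m$, it follows that $\varphi$ agrees on exposed rays with a linear isomorphism $A$. Then $A\overline P\subseteq C$, and $\lambda\circ A=\tau(\lambda)$ gives $A^{-1}C\subseteq\overline P$. □

**Theorem 3.1.** *Under (H1), $F$ has a linearization in $(Y,C)$ in each of the following cases:*

(a) *$m\le3$;*

(b) *$C$ is simplicial, that is, isomorphic to $\mathbb R^m_+$;*

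(c) *$F$ is single-valued.*

**Proof.** Let $x\in\Omega$, with $\Omega$ from Proposition 2.1. If $P(x)=\emptyset$, put $T(x)=0$. Otherwise let $X_0=\overline{P(x)}\cap(-\overline{P(x)})$.

If a finite-dimensional subspace $V$ meets $P(x)$ and $V\cap X_0=\{0\}$, then $H=H_x|_V$ is reduced and tight, so $\dim V\le m$. For a maximal such $V$ we have $X=V\oplus X_0$ and $P(x)=P+X_0$, where $P=P(x)\cap V$. It therefore suffices to show that $P$ is a section.

In case (a) this is Proposition 3.1. In cases (b) and (c), $H(v)$ has an infimum $h(v)$, given by the coordinatewise infimum and by the directional derivative, respectively. The map $h$ is Lipschitz and $C$-sublinear. Its derivative $A$ at a point of differentiability satisfies $Av\le h(v)$ for all $v$. If $v\in P$, then $-Av\le h(-v)\in-\operatorname{int}C$. If $Av\in\operatorname{int}C$, then $M(v)\subseteq\operatorname{int}C$, and $v\in P$ by tightness. □

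**Example 3.1.** The exceptional set cannot be avoided. Let $K=\mathbb R^2$, $C=\mathbb R_+$ and $F(x,y)=\{\max(y_1,y_2)-\max(x_1,x_2)\}$. Then $P(0)$ is a quadrant, which is not a section.

Nevertheless, a linearization also determines the solutions outside $\Omega$.

**Theorem 3.2.** *Assume (H1), and let $T$ be a linearization in $(Y',C')$, defined on $\Omega$. For every closed convex $D\subseteq K$ with $\operatorname{int}D\ne\emptyset$,*

$$E_p(D)=\{x\in D:T(y)(x-y)\notin\operatorname{int}C',\ \forall y\in D\cap\Omega\}.$$

*Moreover, $R_1=\{v\in K^\infty:T(y)v\notin\operatorname{int}C',\ \forall y\in\Omega\}$.*

**Proof.** Both inclusions "$\subseteq$" follow from (2.2) and $(f_1)$.

Let $x\in D\setminus E_p(D)$. By $(f_4)$, $F(x,y)$ meets $-\operatorname{int}C$ for some $y\in\operatorname{int}D$. By $(f_3)$, $x-\xi\in P(\xi)$ for some $\xi\in\,]x,y[\,\subseteq\operatorname{int}D$. Since the graph of $P(\cdot)$ is open, $\xi$ can be moved into $D\cap\Omega$. This proves the first equality.

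Next, let $F(y,x)\subseteq\operatorname{int}C$ with $x=y+sv$, $s>0$. By $(f_1)$ and $(f_4)$, $F(x,y')$ meets $-\operatorname{int}C$ for some $y'\in\operatorname{int}K$. Put $\xi=x+\theta(y'-x)$ with $\theta>0$ small. Then $x-y'\in P(\xi)$ by $(f_3)$, and $\xi-y\in P(\xi)$ by $(f_4)$ and $(f_1)$. Hence $sv=(\xi-y)+\theta(x-y')\in P(\xi)$, and again $\xi$ can be moved into $\Omega$. □

## 4. Linearization of GVEP in dimension four

**Theorem 4.1.** *If $m=4$ and $F$ has convex values and satisfies (H1), then $F$ has a linearization in $(Y,C)$.*

By Propositions 2.1 and 3.1 and the proof of Theorem 3.1, it suffices to show that $P$ is a section when $H$ is reduced and strongly tight and $\dim V=3$. We assume this throughout the section. The main idea is that a plane crossing a closed space curve three times must cross it a fourth time.

Fix $\chi\in V^*$ positive on $\overline P\setminus\{0\}$, and orient the closed convex curve $S=\{v\in\partial P:\chi(v)=1\}$. Extreme points will mean those of $\operatorname{co}S$. For $v\in S$ put

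$$N(v)=\{\lambda\in C^*\setminus\{0\}:\lambda=0\text{ on }M(v)\}.$$

This convex cone is nonempty by strong tightness and separation. Clearly

$$\sigma(\mu+\lambda,v)=\sigma(\mu,v)\qquad(\lambda\in N(v),\ \mu\in C^*).\tag{4.1}$$

With the normalization $\lambda(e)=1$, the map $N$ has compact graph, because $M$ is lower semicontinuous. Hence *the union of the $N(v)$ over any arc of $S$ is connected*.

**Lemma 4.1.** *Let $v$ be extreme. Then $Y_v=\operatorname{span}M(v)$ has dimension at most two, and $\sigma$ is continuous at every $(\lambda,v)$. If $\sigma(\cdot,v)$ is linear on the cone generated by any two members of a set $\Lambda\subseteq C^*$, then it is linear on the convex cone generated by $\Lambda$.*

**Proof.** Suppose $\dim Y_v=3$. By lower semicontinuity, $M(w)$ spans a hyperplane for all $w$ in an arc around $v$. There $N(w)$ is a continuously varying ray that exposes a three-dimensional face of $C$. There are only countably many such faces, so the ray is constant. By Lemma 2.1(d) the arc is a segment, a contradiction.

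Now $\sigma(\lambda,v)$ depends only on $\lambda|_{Y_v}$. It is given by a finite, upper semicontinuous, superlinear function on the dual cone of $C\cap Y_v$. That cone has dimension at most two, so the function is continuous. Also, each of its finitely generated subcones is generated by at most two of the given generators. □

A nonsmooth point of $S$ is called a *corner*.

**Lemma 4.2.** *Let $v$ be a corner with one-sided unit normals $t',t''$. There are $\lambda',\lambda''\in N(v)$, which are limits of elements of $N(w)$ as $w\to v$ from the respective sides, such that*

$$\tau(\alpha\lambda'+\beta\lambda'')=\alpha t'+\beta t''\qquad(\alpha,\beta\ge0).$$

**Proof.** Let $v'_\varepsilon,v''_\varepsilon$ be the two points of $S$ where $t'+t''=\varepsilon$. Let $\varepsilon\downarrow0$ along values for which both are smooth, with unit normals $t'_\varepsilon\to t'$ and $t''_\varepsilon\to t''$. Since $S$ has one-sided tangents,

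$$0\le t'_\varepsilon(v)\le t'_\varepsilon(v+v'_{2\varepsilon}-2v'_\varepsilon)=o(\varepsilon),$$

and likewise for $t''_\varepsilon(v)$. By Lemma 3.1, choose $\lambda'_\varepsilon\in N(v'_\varepsilon)$ and $\lambda''_\varepsilon\in N(v''_\varepsilon)$ which $\tau$ maps to these normals. By Lemma 2.1(c),(d) we may assume that they converge to nonzero $\lambda',\lambda''$.

Put $\mu_\varepsilon=\alpha\lambda'_\varepsilon+\beta\lambda''_\varepsilon$ and $t_\varepsilon=\alpha t'_\varepsilon+\beta t''_\varepsilon$, with limits $\mu$ and $t$. By (4.1), $\sigma(\mu_\varepsilon,\cdot)$ equals $t_\varepsilon$ at $v'_\varepsilon$ and $v''_\varepsilon$. For $w\in P$, the cone generated by these two points contains $w+c_\varepsilon v$ for some $0\le c_\varepsilon=O(1/\varepsilon)$. Therefore

$$t_\varepsilon(w)\le\sigma(\mu_\varepsilon,w)\le\sigma(\mu_\varepsilon,w+c_\varepsilon v)\le t_\varepsilon(w)+o(1).$$

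So $\sigma(\mu_\varepsilon,\cdot)\to t$ on $\overline P$. Upper semicontinuity gives $\sigma(\mu,\cdot)\ge t$ there. Equality holds at extreme points by Lemma 4.1, and then on $\overline P$ by sublinearity. □

Call $v\in S$ *regular* if it is smooth and lies on no nondegenerate segment in $S$. For such $v$ choose a unit $\lambda_v\in N(v)$. Call a regular $v$ *good* if every neighbourhood of $(v,\lambda_v)$ contains uncountably many pairs $(w,\lambda_w)$ with $w$ regular, on each side of $v$.

All but countably many regular points are good. Indeed, all but countably many points of a subset of the line are two-sided condensation points of that subset. Apply this to $\{w:\lambda_w\in O\}$ for $O$ in a countable base.

Let $\mathcal N$ be the set of corners and good points, which we call *nodes*. Only countably many extreme points are not nodes, and isolated extreme points are corners. So, by Baire's theorem, $\mathcal N$ is dense in the set of extreme points. Put

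$$\Lambda(v)=\{\alpha\lambda_v:\alpha>0\}\ \ (v\text{ good}),\qquad\Lambda(v)=\{\alpha\lambda'+\beta\lambda'':\alpha,\beta>0\}\ \ (v\text{ a corner}).$$

For $\lambda\in\Lambda(v)$, the normal $\tau(\lambda)$ vanishes on $S$ only at $v$. Consequently, three pairwise nonproportional functionals in $\Lambda(\mathcal N)$ are linearly independent unless they all belong to one node. Two distinct nodes are *adjacent* if the segment between them lies in $S$. Only corners can be adjacent.

**Lemma 4.3.** *Let $v_1,\dots,v_4\in S$ be distinct, with $v_2,v_3,v_4$ linearly independent. Let $\lambda_i\in N(v_i)$ be linearly dependent, and suppose $\sigma(\lambda_i,v_j)>0$ for $i\le3$ and $j\ne i$. Then $\sigma(\cdot,v_1)$ is linear on the cone generated by $\lambda_2,\lambda_3,\lambda_4$.*

**Proof.** Suppose some $\lambda_i$ is a nonnegative combination of the others. Each $\lambda_j$ that occurs has $\sigma(\lambda_j,v_i)=0$. So only $\lambda_4$ occurs, and then $\sigma(\lambda_i,v_4)=0$, which is excluded. After scaling, the dependence therefore equates the sum of two of the functionals with the sum of the other two.

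Let $a,b,c,d$ be the indices in cyclic order, with $a=1$. The diagonals meet, so $w_a+w_c=w_b+w_d$ with $w_i=\alpha_iv_i$, $\alpha_i\ge0$. Here $\alpha_a>0$, and at most one $\alpha_i$ vanishes. Put $s_{ij}=\sigma(\lambda_i,w_j)$. If $i^*$ is opposite to $i$, and $j,j^*$ are the other two indices, monotonicity and sublinearity give

$$s_{ij}\le s_{ii^*}\le s_{ij}+s_{ij^*}.\tag{4.2}$$

A relation $\lambda_i+\lambda_j=\lambda_k+\lambda_l$ gives, by (4.1) and superlinearity,

$$s_{ji}\ge s_{ki}+s_{li},\tag{4.3}$$

together with the three symmetric inequalities.

If $\lambda_a+\lambda_b=\lambda_c+\lambda_d$, add these four inequalities and use the left side of (4.2). The result is $s_{ad}+s_{da}+s_{bc}+s_{cb}\le0$. This is impossible, since one of the pairs $\{a,d\}$, $\{b,c\}$ avoids the index $4$. The relation $\lambda_a+\lambda_d=\lambda_b+\lambda_c$ is excluded in the same way.

So $\lambda_a+\lambda_c=\lambda_b+\lambda_d$. Adding the four inequalities and using the right side of (4.2), we find that all four are equalities. Hence

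$$\sigma(\lambda_b+\lambda_c+\lambda_d,w_a)=2s_{ca}=s_{ba}+s_{ca}+s_{da}.$$

A superlinear function that is additive at the sum of the generators is linear on their cone. □

**Lemma 4.4.** *If $p,q$ are distinct nonadjacent nodes, $\lambda_p\in\Lambda(p)$ and $\lambda_q\in\Lambda(q)$, then $\tau(\lambda_p+\lambda_q)$ exists and equals $\tau(\lambda_p)+\tau(\lambda_q)$.*

**Proof.** By superlinearity in $\lambda$, sublinearity in $v$ and density, it suffices to check the identity at each node $a$. For $a\in\{p,q\}$ it is (4.1). Otherwise fix $\lambda_a\in\Lambda(a)$.

For $u\in\{a,p,q\}$ choose nodes $u^\pm$ close to $u$, and nonproportional $\lambda_u^\pm\in\Lambda(u^\pm)$ close to $\lambda_u$, as follows. If $u$ is good, take good points $u^-$ before and $u^+$ after $u$. If $u$ is a corner, take $u^\pm=u$, and order $\lambda_u^\pm$ according to the orientation of $S$. The small arcs $I_u$ from $u^-$ to $u^+$ are disjoint, and the two-dimensional spaces $\Pi_u=\operatorname{span}\{\lambda_u^\pm\}$ are distinct. We shall let these choices converge to $(u,\lambda_u)$, and may assume that one of the following cases occurs throughout.

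*Case 1: the three spaces $\Pi_u$ lie in a hyperplane.* If $a$ is a corner, then $\lambda_p^+$ and $\lambda_q^+$ are proportional on $M(a)$. If $a$ is good, Lemma 4.3 applies to $a^-,p^+,q^+,a^+$. Either way $\sigma(\cdot,a^-)$ is linear on the cone generated by $\lambda_p^+,\lambda_q^+$. We pass to the limit by Lemma 4.1.

*Case 2: they do not.* Choose $\eta_u\in\,]\lambda_u^-,\lambda_u^+[$. The determinant $\det(\lambda_a^-,\lambda_a^+,\eta_p,\eta_q)$ is not identically zero, and the same holds for its two analogues. For a generic choice, a unit vector $y\in Y$ annihilated by the three $\eta_u$ therefore satisfies

$$\lambda_u^-(y)\,\lambda_u^+(y)<0\qquad(u=a,p,q).$$

By connectedness there are $u'\in I_u$ and unit $\mu_u\in N(u')$ with $\mu_u(y)=0$. At a corner we take $\mu_u$ proportional to $\eta_u$.

The number of sign changes around $S$ is even. So the signs are also opposite at the two ends of one of the three gaps between the arcs. By the definition of good points and by Lemma 4.2, both signs occur over points inside this open gap. Hence there are $v$ in the gap and $\mu\in N(v)$ with $\mu(y)=0$.

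We have $\sigma(\mu_u,w)>0$ for $w\in S\setminus I_u$. This is clear at a corner. For good $u$ it follows from Lemma 2.1(d), since no segment in $S$ contains $u^+$ or $u^-$. Also $p'+q'\in P$, so $p',q',v$ are independent. By Lemma 4.3, $\sigma(\cdot,a')$ is linear on the cone generated by $\mu_p,\mu_q$.

It remains to show that any limit $\bar\mu\in N(p)$ of $\mu_p$ is proportional to $\lambda_p$; the same argument applies to $q$. This is clear at a corner, so let $p$ be good. Then $\tau(\bar\mu)=b\,\tau(\lambda_p)$ with $b>0$. Passing to a limit of $y$ gives

$$\bar\mu=\beta_p\lambda_p+\beta_a\lambda_a+\beta_q\lambda_q.$$

Evaluation on $M(p)$ shows that $\beta_a,\beta_q$ both vanish or have opposite signs. Suppose, by symmetry, that $\beta_a>0>\beta_q$, so that $\bar\mu+|\beta_q|\lambda_q=\beta_p\lambda_p+\beta_a\lambda_a$. Taking infima on $M(a)$ gives $\beta_p>b$, while taking infima on $M(q)$ gives $b>\beta_p$. Hence $\beta_a=\beta_q=0$, and Lemma 4.1 completes the proof. □

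**Lemma 4.5.** *Let $J\subseteq\mathcal N$ contain distinct nonadjacent nodes $p,q$, and let $\mathcal N\setminus J$ consist of at most three pairwise nonadjacent corners. Suppose that $\Lambda(J)$ spans a hyperplane $\Pi$, and that $\tau$ agrees on $\Lambda(J)$ with a linear map $\Theta:\Pi\to V^*$. Then $P$ is a section.*

**Proof.** The set $\tau(\Lambda(\mathcal N))$ contains all but countably many rays of $\partial P^*$. The omitted corners correspond to pairwise disjoint edges of a base of $P^*$. Hence $\tau(\Lambda(J))$ generates $P^*$ as a closed convex cone, and $\Theta$ is an isomorphism.

Define a surjection $\pi:Y\to V$ by $\lambda(z)=(\Theta\lambda)(\pi z)$ for $\lambda\in\Pi$, and let $n$ span its kernel. Then

$$\pi C\subseteq\overline P,\qquad\pi H(v)\subseteq v+\overline P\ \ (v\in\overline P),\qquad\pi M(v)\subseteq[1,\infty[\,v\ \ (v\in J).$$

Since $\Theta(\lambda_p+\lambda_q)\in\operatorname{int}P^*$, Lemma 4.4 also gives $v\in\operatorname{cl}\pi H(v)$ for $v\in\overline P$, and hence $v\in\operatorname{cl}\pi M(v)$. It suffices to find a linear right inverse $A$ of $\pi$ such that $A\mathcal N\subseteq C$ and $AV$ meets $\operatorname{int}C$.

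*Suppose first that $n\in C$, after a choice of sign.* For $v\in J$, take an element of $M(v)$ below $L\|v\|e$ and scale it down. This gives uniformly bounded $z_v\in C$ with $\pi z_v=v$. Such a $z_v$ also exists for each omitted corner, because $C\cap Y_v$ is polyhedral and so has a closed image. For any right inverse $A_0$ and large $s$, the map $A=A_0+s\chi(\cdot)n$ satisfies $Av\ge z_v$ on $\mathcal N$ and $A\pi e\ge e$.

*Now suppose that $\pm n\notin C$.* Then $\pi$ is proper on $C$. For $v\in\overline P$, the sets

$$\Phi(v)=H(v)\cap\pi^{-1}(v)\ \subseteq\ \Gamma(v)=C\cap\pi^{-1}(v)$$

are nonempty, compact and convex. Put $I(v)=\frac12(\Phi(v)+\Gamma(v))$ on rays through $J$, and $I(v)=\Gamma(v)$ on rays through the other nodes.

Scale any four nodes so that $a+c=b+d=w$, labelled so that $b$ comes from $J$. Let $z\in\Phi(a)+\Phi(c)\subseteq\Phi(w)$. Since $H(w)\subseteq H(b)$, we have $z\ge z_b$ for some $z_b\in M(b)$, with $\pi z_b=sb$, $s\ge1$. As $d-(s-1)b\in\overline P$ and $d$ is extreme, $s=1$. So $z\in\Phi(b)+\Gamma(d)$. If $d$ comes from $J$, then also $z\in\Gamma(b)+\Phi(d)$. In either case

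$$z\in(I(a)+I(c))\cap(I(b)+I(d)).$$

Thus any four of the conditions $Av\in I(v)$ can be met by a right inverse $A$. The right inverses form a three-dimensional affine space, and three of the conditions define a compact set. By Helly's theorem all the conditions can be met. Finally, $A(p+q)\in\frac12H(p+q)+C\subseteq\operatorname{int}C$. □

**Proof of Theorem 4.1.** *Triangles.* Let $S$ be a triangle with corners $v_1,v_2,v_3$. Take $w_j\in\,]v_1,v_2[$ tending to $v_1$, and unit $\lambda_j\in N(w_j)$ tending to some $\lambda\in N(v_1)$. Each element of $M(w_j)$ dominates a positive multiple of an element of $M(v_2)$. So $\lambda_j$ vanishes on a face of $C\cap Y_{v_2}$ that meets $M(v_2)$. There are finitely many such faces, so $\lambda$ vanishes at some $z_2\in M(v_2)$.

Choose $z_3,z_1$ cyclically in the same way, and put $Av_i=z_i$. Then $Av\in H(v)$ on $\overline P$, and each side of $S$ is mapped into $\partial C$. So $P$ is a section. From now on $S$ is not a triangle.

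*Separated sets.* Call $J\subseteq\mathcal N$ separated if no two of its nodes are adjacent. For such $J$, Lemmas 4.1, 4.2 and 4.4 show that $\sigma(\cdot,v)$ is linear on the cone generated by $\Lambda(J)$, for each extreme $v$. Hence $\tau$ exists and is linear on that cone.

If $\Lambda(J)$ spans $Y^*$, there is a linear $A$ with $\sigma(\lambda,v)=\lambda(Av)$ for $v\in\overline P$ and $\lambda$ in an open subset of $C^*$. For such $\lambda$, a minimizer on $H(v)$ exists and is a supergradient of $\sigma(\cdot,v)$, so it equals $Av$. Thus $Av\in M(v)$ on $\overline P$, and $P$ is a section by tightness. We may therefore assume that $\Lambda(J)$ lies in a hyperplane for every separated $J$.

*Good points.* If good points exist, they form an infinite separated set, whose functionals span a hyperplane. The set remains separated when any one corner is added. So Lemma 4.5 applies with $J=\mathcal N$.

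*Corners only, $S$ not a pentagon.* Choose distinct nonadjacent corners $p,q$, with a common adjacent corner if such a pair exists. Let $J$ consist of the corners adjacent to neither $p$ nor $q$. At most three corners are omitted, and they are pairwise nonadjacent. For $u\in J$ the set $\{p,q,u\}$ is separated. So Lemma 4.5 applies with $\Pi=\operatorname{span}\Lambda(\{p,q\})$.

*Pentagons.* Let the corners be $v_i$, $i\in\mathbb Z/5$. Put $\Pi_i=\operatorname{span}\Lambda(v_i)$, and let $\tau_i:\Pi_i\to v_i^\perp$ be the isomorphism extending $\tau$. For nonadjacent $i,j$, the intersection $\Pi_i\cap\Pi_j$ is a line $O_{ij}$ on which $\tau_i=\tau_j$. Its image annihilates $v_i$ and $v_j$, so $\Pi_i=O_{i,i+2}+O_{i,i-2}$.

Fix an index $a$. By Lemma 4.4 and (4.1), $\sigma(\cdot,v_a)$ is given by some $z_a\in Y_{v_a}$ on the cone generated by $\Lambda(\{v_{a-1},v_a,v_{a+1}\})$. Thus $\lambda(z_a)=\tau_i(\lambda)(v_a)$ on $\Pi_i$ for $i=a-1,a,a+1$. These three spaces contain all five lines $O_{ij}$, so the identity holds for every $i$. Hence the $\tau_i$ extend to one linear map $\Theta$ on $\sum\Pi_i$.

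If this sum is a hyperplane, apply Lemma 4.5. Otherwise each of the cones just mentioned has interior points, so $z_a\in M(v_a)$ as before. The adjoint $A$ of $\Theta$ satisfies $Av_a=z_a$. Hence $Av\in H(v)$ on $\overline P$, and $A^{-1}C\subseteq\overline P$. So $P$ is a section. □

**Remark 4.1.** Convexity of the values was used only to obtain strong tightness. We do not know whether it can be omitted when $m=4$.

## 5. Nonexistence of a linearization

Let $k\ge5$ and $\theta_i=2\pi i/k$, with indices modulo $k$. Let $V\subset Y$ be the spaces of trigonometric polynomials of degree at most one and two, so that $\dim Y=5$. Put

$$\lambda_i(z)=z(\theta_i),\qquad\|z\|=\max_i|\lambda_i(z)|,\qquad C=\{z:\lambda_i(z)\ge0,\ \forall i\}.$$

This cone is dual to a cone over a cyclic polytope, and the products used below are the classical proof of its neighbourliness [3]. For $t\in(V^*)^k$ put $P_t=\{v:t_i(v)>0,\ \forall i\}$, and let $t_i^0=\lambda_i|_V$.

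**Proposition 5.1.** *For every $t$ sufficiently close to $t^0$ there is a Lipschitz, $C$-convex map $G_t:V\to2^Y\setminus\{\emptyset\}$ with compact convex values, such that $G_t(0)=\{0\}$ and*

$$G_t(v)\cap\operatorname{int}C\ne\emptyset\iff v\in P_t\iff G_t(-v)\cap(-\operatorname{int}C)\ne\emptyset.\tag{5.1}$$

**Proof.** The polynomial $v_l^0(\theta)=\cos(\pi/k)-\cos(\theta-\theta_l-\pi/k)$ vanishes at $\theta_l,\theta_{l+1}$ and is positive at the other $\theta_i$. For $t$ near $t^0$, the cone $\overline P_t$ is generated by vectors $v_l$ near $v_l^0$ with $t_l(v_l)=t_{l+1}(v_l)=0$. Put

$$W(v)=\overline P_t\cap(\overline P_t-v),\qquad d(v)=\max\{0,-t_1(v),\dots,-t_k(v)\}.$$

Any three of the $t_i$, and any three of the $v_l$, are independent. So there is $L\ge1$ such that, uniformly near $t^0$:

(i) $\|t_i\|,\|v_l\|\le L$, and $t_i(v_l)\ge1/L$ for $i\ne l,l+1$;

(ii) the vertices of $W(v)$ have norm at most $Ld(v)$;

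(iii) if $w=\sum c_lv_l$ with $c\ge0$ and $\tilde w\in\overline P_t$, then $\tilde w=\sum\tilde c_lv_l$ for some $\tilde c\ge0$ with $\sum|c_l-\tilde c_l|\le L\|w-\tilde w\|$.

Here (iii) is Hoffman's error bound [6], whose constant is controlled by the inverses of the $3\times3$ submatrices. Fix $\delta=1/(2L^2)$, $\kappa=1-\delta$ and $\varepsilon=\delta/(2L^5)$, and define the polytopes

$$Z_l^\pm=\{z\in Y:0\le\lambda_i(z)\mp t_i(v_l)\le\varepsilon t_i(v_l),\ \forall i\}.$$

If $t$ is close enough to $t^0$, then for all $l,j$ there is $z_{lj}^\pm\in Z_l^\pm$ for which the left inequality is an equality at $i=j,j+1$. To find it, correct $\pm v_l^0$ by a small interpolating polynomial to get equality at $i=l,l+1,j,j+1$. Then add a small positive multiple of $v_l^0v_j^0$, which vanishes at these indices and is positive at the others.

For $w\in\overline P_t$ and $v\in V$ put

$$Z^\pm(w)=\Bigl\{\sum c_lz_l:\ c\ge0,\ \sum c_lv_l=w,\ z_l\in Z_l^\pm\Bigr\},$$

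$$G_t(v)=\bigcup\bigl\{Z^+(v+w)+\kappa Z^-(w):\ w\in W(v),\ \|w\|\le Ld(v)\bigr\}.$$

The set $G_t(v)$ is the nonempty bounded fibre of a polyhedral cone over $(v,d(v))$. So it is compact and convex, and it is Lipschitz in $v$ by [6]. The map $G_t$ is positively homogeneous, and $G_t(0)=\{0\}$.

An element $z\in G_t(v)$ corresponding to $w$ satisfies

$$t_i(v)\le\lambda_i(z)\le(1+\varepsilon)t_i(v)+(\delta+2\varepsilon)t_i(w).$$

If $v\notin P_t$, choose $i$ with $t_i(v)=-d(v)$. Then $\lambda_i(z)\le0$, since $(\delta+2\varepsilon)L^2\le1$. If $v\in P_t$, then $G_t(-v)$ contains $\kappa Z^-(v)\subseteq-\operatorname{int}C$. Together with the lower bound, this proves (5.1).

For $C$-convexity we first show that

$$Z^+(w'+u)+\kappa Z^-(w+u)\subseteq Z^+(w')+\kappa Z^-(w)+C\qquad(u,w,w'\in\overline P_t).\tag{5.2}$$

It suffices to take $u=sv_j$, $s\geq0$. Let $z=\sum c_lz_l\in Z^\pm(w+sv_j)$. Choose $\tilde c$ representing $w$ by (iii), and put

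$$\tilde z=\sum\min(c_l,\tilde c_l)z_l+\sum\max(\tilde c_l-c_l,0)z^\pm_{lj}\in Z^\pm(w).$$

Then $\lambda_i(z-\tilde z)\ge0$ for $i=j,j+1$, and $\lambda_i(z-\tilde z)\ge\pm st_i(v_j)-\varepsilon L^4s$ for all $i$. Apply this to both summands on the left of (5.2). The total difference is nonnegative at $i=j,j+1$. At the other indices it is at least $s(\delta/L-2\varepsilon L^4)=0$. This proves (5.2).

Every element of $G_t(v)+G_t(v')$ lies in $Z^+(v+v'+w)+\kappa Z^-(w)$ for some $w\in W(v+v')$. Write $w=w_0+u$, with $w_0$ in the convex hull of the vertices of $W(v+v')$ and $u\in\overline P_t$. By (ii) and (5.2), the element belongs to $G_t(v+v')+C$. □

**Theorem 5.1.** *Let $m\ge5$ and $\nu\ge1$. There are a Euclidean space $X=K$, a polyhedral ordering cone in $\mathbb R^m$, and a map $F$ with compact convex values satisfying (H1), such that for every ordered space $(Y',C')$ of dimension at most $\nu$:*

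(a) *$F$ has no linearization in $(Y',C')$;*

(b) *no single-valued $F':K\times K\to Y'$ satisfying (H1) has the same solution set as $F$ on every compact convex set with nonempty interior.*

**Proof.** Take $k\ge5$ with $2k>3\nu$, $X=\mathbb R^{2k+2}$, and a small $\eta\in\,]0,1[$. For $1\le i\le k$ put

$$a_i(x)=(\cos\theta_i+\eta\sin x_{2i+1},\ \sin\theta_i+\eta\sin x_{2i+2}),\qquad g_i(x)=x+(a_i(x),0).$$

Each $g_i$ is continuous and strongly monotone. Identify $V$ with $\mathbb R^3$ by the basis $1,\cos\theta,\sin\theta$. Define

$$t_i(x)=(1,a_i(x)),\qquad U_xv=(\langle x,v\rangle,v_1,v_2),\qquad F(x,y)=G_{t(x)}(U_x(y-x)).$$

If $m>5$, use the cone $C\times\mathbb R_+^{m-5}$ and append $m-5$ coordinates equal to $\langle g_1(x),y-x\rangle$.

We have $t_i(x)(U_xv)=\langle g_i(x),v\rangle$. By (5.1), $F(x,y)$ meets the interior of the ordering cone exactly when all $\langle g_i(x),y-x\rangle$ are positive, and meets its negative exactly when all are negative. Monotonicity of the $g_i$ now gives $(f_1)$, and their continuity gives $(f_3)$. The other conditions follow from Proposition 5.1. Moreover, $P(x)=U_x^{-1}P_{t(x)}$.

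(a) Suppose $T$ is a linearization. The map $U_x$ is onto unless $x$ lies in the plane of the first two coordinates. Composing $T(x)$ with a right inverse of $U_x$, we obtain, for all $x$ in a dense $G_\delta$ set, a linear map $A:V\to Y'$ with

$$P_{t(x)}=A^{-1}(\operatorname{int}C').\tag{5.3}$$

Fix $e'\in\operatorname{int}C'$. Since $(1,0,0)\in P_{t(x)}$, for some integer $j$ we have $\|A\|\le j$ and $A(1,0,0)-e'/j\in C'$. For unit $u\in\mathbb R^2$, (5.3) gives

$$\max_i\langle a_i(x),u\rangle=\min\{s:A(s,-u)\in C'\}.$$

These numbers are uniformly bounded. Hence, among the maps $A$ with the same $j$, they depend on $A$ in a Lipschitz way. For small $\eta$, the maximum is attained at $a_i(x)$ for all $u$ in a fixed neighbourhood of $(\cos\theta_i,\sin\theta_i)$. So $a(x)=(a_i(x))\in\mathbb R^{2k}$ is also a Lipschitz function of $A$.

The maps $A$ range over a space of dimension at most $3\nu<2k$. The closure of the set of values $a(x)$ belonging to a given $j$ is therefore null, and so nowhere dense. The map $x\mapsto a(x)$ is a submersion on a dense open set. Thus (5.3) can hold only on a meagre set, which contradicts Baire's theorem.

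(b) Let $P'(x)$ be the cones of such an $F'$. If $v\in P(x)\setminus\overline{P'(x)}$, then (2.1) distinguishes the two problems on

$$D=\{x-sw:0\le s\le1,\ \|w-v\|\le\rho\}$$

for small $\rho>0$. By symmetry, the open convex cones $P(x)$ and $P'(x)$ have the same closure, so they coincide. The linearization of $F'$ given by Theorem 3.1(c) is then a linearization of $F$, contrary to (a). □

Theorems 3.1, 4.1 and 5.1 together give the following characterization.

**Corollary 5.1.** *Fix $m\ge1$. In the setting of Section 1, every convex-valued problem satisfying (H1) with $\dim Y=m$ has a linearization in its own ordered space if and only if $m\le4$.*
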